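\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\e{\varepsilon}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\calA{\mathcal{A}}
\def\calB{\mathcal{B}}
\def\calG{\mathcal{G}}
\def\calP{\mathcal{P}}
\def\calS{\mathcal{S}}
\def\calT{\mathcal{T}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\cp}{cap}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}

\title{The Complexity of Distributed Global Optimization\\ with Stochastic Gradients on Every Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how long a network of agents needs to find a global minimizer of the average of their smooth nonconvex objectives from noisy gradients. Distributed annealing is known to succeed in the limit, even without a bound on gradient dissimilarity. That guarantee gives no rate, and it does not say what the network or the dissimilarity must cost. We determine the optimal number of rounds, up to logarithmic factors, in every fixed dimension $d\ge2$, on every connected graph with given link capacities, and for every level of noise and dissimilarity. The lower bound holds for all randomized algorithms. The network enters through an explicit multiway cut parameter, and a graph with a smaller spectral gap and a larger diameter can be polynomially faster. At high accuracy, a fixed positive bound on the gradient dissimilarity does not reduce the complexity.
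\end{abstract}

\section{Introduction}
Consider $N$ agents, placed at the vertices of a graph $G$, who seek a global minimizer of
\begin{equation}\label{eq:U}
U(x)=\frac1N\sum_{n=1}^N U_n(x),\qquad x\in\R^d .
\end{equation}
Each $U_n$ is smooth and may be nonconvex. Agent $n$ observes noisy gradients of $U_n$ and talks only to its neighbors. This is the situation in sensor networks and in learning from data that stay where they were collected.

Swenson, Kar, Poor and Moura \cite{SKPM} showed that a consensus version of the annealing recursion of Gelfand and Mitter \cite{GM} converges in probability to the global minimizers of \eqref{eq:U}. They assumed \emph{bounded gradient dissimilarity},
\begin{equation}\label{eq:diss}
\|\nabla U_n(x)-\nabla U(x)\|\le\zeta\quad\text{for all $n$ and $x$},
\end{equation}
for some $\zeta<\infty$. Swenson, Sridhar and Poor \cite{SSP} replaced this by a coercivity condition on each $U_n$; see also \cite{survey}. These results are asymptotic, and the temperature at step $t$ is of order $1/\log\log t$. They leave open how fast a network can solve the problem, which property of the graph sets the speed, and whether dropping \eqref{eq:diss} has a price.

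Such questions have been answered for other goals. Optimal rates are known for convex problems \cite{Scaman} and for stationary points of nonconvex ones \cite{LuDeSa,Yuan}, including on bandwidth-limited graphs \cite{Tyurin}. The number of bits needed for distributed optimization was studied in \cite{TL} and \cite{AK}. The latter contains a lower bound for nonconvex sums in the coordinator model, which does not involve a general graph. Bounds that are tight on each individual graph exist for some discrete problems \cite{CLLR,HWZ}. For a single agent, the complexity of global optimization is classical with exact information \cite{NY}, and has been studied with noisy function values \cite{WBS}. We are not aware of earlier matching bounds for global optimization over a network.

Our main result, Theorem \ref{thm:main}, gives such bounds on every graph. Take unit smoothness and radius, and suppose for the moment that \eqref{eq:diss} is not assumed. With noise variance $\sigma^2$, the optimal number of rounds for accuracy $\e$ is then, up to logarithms,
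\begin{equation}\label{eq:intro}
\e^{-d/2}\left(\max_{S_1,\dots,S_r}\frac{\big(\sum_i(|S_i|/N)^2\big)^{d/4}}{\max_i\cp(S_i)}+\frac{\sigma^2}{N\e}+N^{-\min\{1,d/4\}}\right).
\end{equation}
The maximum is over disjoint sets of at most $N/2$ agents each, and $\cp(S)$ is the number of bits that can leave $S$ in one round. The theorem also gives the full dependence on $\zeta$. The algorithm that attains the bound is not an annealing recursion.

We use several known tools. The multilevel estimator follows Heinrich and Sindambiwe \cite{HS}, and the last term of \eqref{eq:intro} reflects the trade-off between smoothness and dimension that they found for parametric integration. Routing uses R\"acke's tree embeddings \cite{Racke,AF}. The lower bound uses the hide-and-seek problem \cite{Shamir,BGMNW} and set disjointness. The main new step is Lemma \ref{lem:address}. It divides the agents into teams so that each team represents the whole network, while only a few teams have members behind any bottleneck.

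Section \ref{sec:main} states the assumptions, the theorem and its consequences. Section \ref{sec:upper} constructs and analyzes the algorithm, and Section \ref{sec:lower} proves the lower bound.

\section{Assumptions and Main Result}\label{sec:main}
Throughout, $d\ge2$ and $N\ge2$. The first two assumptions are the conditions on the local objectives in \cite{SSP}.

\begin{assumption}\label{a:smooth}
Each $U_n$ is $C^2$ and $\nabla U_n$ is $K$-Lipschitz.
\end{assumption}

\begin{assumption}\label{a:coercive}
Each $U_n$ is coercive, and $\langle x,\nabla U_n(x)\rangle\ge0$ whenever $\|x\|\ge R$.
\end{assumption}

\begin{assumption}\label{a:diss}
The bound \eqref{eq:diss} holds with a given $\zeta\in[0,\infty]$.
\end{assumption}

Assumption \ref{a:diss} is void when $\zeta=\infty$. The further conditions that annealing places on $U$ are not needed. The last two assumptions describe one round.

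\begin{assumption}\label{a:noise}
In each round, agent $n$ chooses one point $x$ and receives $\nabla U_n(x)+\xi$. The noise $\xi$ is drawn afresh from a law depending only on $(n,x)$, with $\E\xi=0$ and $\E\|\xi\|^2\le\sigma^2$.
\end{assumption}

\begin{assumption}\label{a:graph}
The graph $G=(V,E)$ is undirected and connected. In each round, edge $e$ carries $b_e$ bits in each direction, where $b_e$ is a positive integer.
\end{assumption}

The agents know $G$, the capacities and $K,R,\zeta,\sigma,\e$, and they share a random seed. Algorithms are otherwise unrestricted. Let $T^*(\e)$ be the least number of rounds after which some algorithm, on every instance satisfying the assumptions, makes all agents output a common point $\hat x$ with $U(\hat x)\le\min U+\e$, with probability at least $0.9$.

\subsection{Main Complexity Result}
For $S\subset V$, let $\cp(S)$ be the sum of $b_e$ over the edges with exactly one end in $S$. A \emph{cut family} is a nonempty collection $\calS$ of disjoint nonempty sets of at most $N/2$ agents each. Put
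\[
\rho(\calS)=\frac1N\Big(\sum_{S\in\calS}|S|^2\Big)^{1/2},\qquad \cp(\calS)=\max_{S\in\calS}\cp(S).
\]
Define
\[
Q=\Big(\frac{KR^2}{\e}\Big)^{d/2},\qquad \chi=\frac{\zeta^2}{K\e},\qquad
\Gamma=\max_{\calS}\frac{\min\{\rho(\calS),\,\chi\rho(\calS)^2\}^{d/2}}{\cp(\calS)},
\]
where the maximum is over cut families. With the convention $0^0=1$, let
\begin{equation}\label{eq:Phi}
\Phi(\e)=Q\,\Gamma+\frac QN\left(1+\frac{\sigma^2}{K\e}+\min\{\chi,\sqrt N\}^{(2-d/2)_+}\right).
\end{equation}

\begin{theorem}\label{thm:main}
For every $d\ge2$ there are $\e_0,C>0$, depending only on $d$, with the following property. Suppose Assumptions \ref{a:smooth}--\ref{a:graph} hold, $\e\le\e_0KR^2$ and $Q\ge N^2$. Then, with $\Lambda=\log(KR^2/\e)$,
\[
\Lambda^{-C}\,\Phi(\e)\le T^*(\e)\le\Lambda^{C}\,\Phi(\e).
\]
The upper bound is attained with failure probability at most $\e/(KR^2)$. The lower bound $\Lambda^{-C}Q\Gamma$ holds even if each agent is given its own objective in full.
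\end{theorem}

For a fixed network, both conditions hold once $\e$ is small. The first corollary describes the price of dissimilarity.

\begin{corollary}\label{cor:diss}
Under the hypotheses of Theorem \ref{thm:main}, if $\e\le\zeta^2/(KN)$, then assuming \eqref{eq:diss} reduces $T^*(\e)$ by a factor of at most $\Lambda^{2C}$.
\end{corollary}
\begin{proof}
Here $\chi\ge N$. Since $\rho(\calS)\ge1/N$, the value of $\Phi$ is the same as for $\zeta=\infty$.
\end{proof}

Dissimilarity does matter when it is small relative to the accuracy. On a path with unit capacities and $\sigma=0$, \eqref{eq:Phi} gives $\Phi\asymp Q(N^{-1}+\min\{1,\chi\}^{d/2})$. The speedup over one agent is thus linear while $\zeta^2\lesssim K\e N^{-2/d}$, and it has disappeared by $\zeta^2=K\e$.

\begin{corollary}\label{cor:graphs}
Let $\zeta=\infty$ and $b_e=1$. Then
\[
\Phi(\e)\asymp Q\Big(N^{-\min\{a,d/4\}}+\frac{\sigma^2}{NK\e}\Big),
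\]
where $a=0$ for paths and rings, $a=1-1/\nu$ for grids of fixed dimension $\nu$ with equal sides, and $a=1$ for expanders, stars and complete graphs.
\end{corollary}
\begin{proof}
In each case $\cp(S)\gtrsim|S|^a$ for $|S|\le N/2$. If the largest member of $\calS$ has size $s$, then $\rho(\calS)^2\le s/N$. Hence $\Gamma\lesssim\max_{1\le s\le N}(s/N)^{d/4}s^{-a}=N^{-\min\{a,d/4\}}$. The remaining noiseless terms in \eqref{eq:Phi} have order $QN^{-\min\{1,d/4\}}$. When $a<1$, a balanced cut gives $\Gamma\gtrsim N^{-a}$.
\end{proof}

The spectral gap and the diameter can rank networks in the wrong order. Let $d\ge5$, $\zeta=\infty$, $\sigma=0$ and $b_e=1$. Two equal bounded-degree expanders joined by one edge have gap of order $1/N$, logarithmic diameter, and $\Phi\asymp Q$. One expander with a pendant path of $r=\lfloor N^{1-2/d}\rfloor$ vertices has gap $O(r^{-2})=o(1/N)$ and diameter at least $r$. In this second graph, a member $S$ of a cut family has $O(\cp(S))$ vertices in the expander. Therefore $\rho(\calS)^2\lesssim(r/N)^2+\min\{1,\cp(\calS)/N\}$, which gives $\Phi\asymp Q/N$.

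Finally, the theorem yields almost sure convergence at a polynomial rate.

\begin{corollary}\label{cor:as}
Under Assumptions \ref{a:smooth}--\ref{a:graph}, with $\zeta=\infty$ allowed, there is an algorithm whose estimates $\mathbf x_n(t)$ satisfy, almost surely and for every $n$,
\[
U(\mathbf x_n(t))-\min U\le t^{-2/(d+2)+o(1)}.
\]
If $\sigma=0$, the exponent $2/(d+2)$ improves to $2/d$.
\end{corollary}
\begin{proof}
Run the algorithm of Theorem \ref{thm:main} with $\e=2^{-i}KR^2$ for all large $i$ in turn, and keep the latest output. By Borel--Cantelli, only finitely many runs fail. Run $i$ ends by round $2^{i(1+d/2+o(1))}$, or by round $2^{i(d/2+o(1))}$ if $\sigma=0$.
\end{proof}

\section{Convergence Analysis}\label{sec:upper}
This section proves the upper bound. We expand $U$ in a hierarchy of second differences. Fine differences are numerous but small, so a sample of the agents estimates each of them well enough. The difficulty is to choose samples whose reports fit through every cut at once. Lemmas \ref{lem:trees}--\ref{lem:address} do this, and Lemmas \ref{lem:measure}--\ref{lem:budget} control the measurement error.

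From now on we rescale so that $K=R=1$; this leaves $\Phi$ unchanged. Implicit constants depend only on $d$. By the choice of $\e_0$, we may take $\Lambda$ larger than any such constant. Note that $\log N\lesssim\Lambda$. A \emph{word} is a string of $O(\Lambda)$ bits. Put
\[
\omega(h)=\min\{h^2,\zeta h\},\qquad m_\e(\rho)=\min\{\rho/\e,\ \zeta^2\rho^2/\e^2\}^{d/2}.
\]
Then $Q\Gamma=\max_\calS m_\e(\rho(\calS))/\cp(\calS)$. For $\zeta>0$, the function $m_\e$ is increasing and
\begin{equation}\label{eq:m}
m_\e\big(\e/\omega(h)\big)=h^{-d},\qquad m_\e(a\rho)\ge a^d\,m_\e(\rho)\quad(0<a\le1).
\end{equation}
We also use the Chernoff bound for a sum $Z$ of independent $[0,1]$-valued variables:
\begin{equation}\label{eq:chernoff}
\P\big(Z\ge2\E Z+u\big)\le e^{-u}.
\end{equation}

Every spanning tree is rooted at a centroid. For a tree edge $e$, let $S_e$ be the set of agents that $e$ separates from the root. Thus $|S_e|\le N/2$, and any two such sets are nested or disjoint. We recall the following result. It combines the low-stretch spanning trees of \cite{EEST} with the equivalence between stretch and congestion in \cite{Racke} and \cite[Theorem 6]{AF}.

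\begin{lemma}[\cite{EEST,Racke,AF}]\label{lem:racke}
Every connected graph on $N$ vertices with positive capacities $b_e$ has a random spanning tree $\calT$ such that $\E[\one_{\{e\in\calT\}}\cp(S_e)]=O(\log^3(2N))\,b_e$ for every edge $e$.
\end{lemma}

\subsection{Routing}
Let $M=2^{d\ell_0}$, where the integer $\ell_0$ is chosen so that $N\le M<2^dN$.

\begin{lemma}\label{lem:trees}
There are spanning trees $\calT_1,\dots,\calT_M$ such that, writing $c^i_e$ for $\cp(S_e)$ in $\calT_i$,
\[
\sum_{i:\,e\in\calT_i}\min\{c^i_e,N\}\lesssim\Lambda^3Nb_e\qquad\text{for every }e\in E.
\]
\end{lemma}
\begin{proof}
Draw the trees independently from Lemma \ref{lem:racke}. After division by $N$, the sum has independent terms in $[0,1]$ and mean $O(\Lambda^3b_e)$. Apply \eqref{eq:chernoff} with $u=4\log(2N)$ and take a union bound over the edges.
\end{proof}

A \emph{job} sends one word over each edge of a subtree of a rooted spanning tree, either all toward the root or all away from it. Each word may depend on the words of that job which its sender has received. Summing numbers toward the root is an example.

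\begin{lemma}\label{lem:schedule}
Suppose all agents know which edges each job uses, and each edge $e$ is used by at most $Lb_e$ jobs. Then the jobs can be completed in $O(\Lambda L+\Lambda^2N)$ rounds.
\end{lemma}
\begin{proof}
We use random delays, as in \cite{LMR}. Start each job in an independent uniform phase from $\{1,\dots,N\}$, and advance it by one unit of depth per phase. There are at most $2N$ phases. The number of words on $e$ in one phase is a sum of independent indicators with mean at most $Lb_e/N$. By \eqref{eq:chernoff} and a union bound, some choice of delays keeps all these numbers below $2Lb_e/N+4\log(2N)$. The agents use the first such choice. Each phase then takes $O(\Lambda(L/N+\Lambda))$ rounds.
\end{proof}

\subsection{Sampling Agents through Bottlenecks}
Call $G$ \emph{$(\lambda,\eta)$-connected} if every cut family with $\cp(\calS)\le\lambda$ has $\rho(\calS)\le\eta$.

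\begin{lemma}\label{lem:union}
Let $G$ be $(\lambda,\eta)$-connected with $\eta\le1/4$. If the capacities of the members of a cut family sum to at most $\lambda$, then their union has at most $\eta N$ elements.
\end{lemma}
\begin{proof}
Each member is a cut family by itself, so it has size at most $\eta N$. Add the members one at a time. By induction, each new union has size at most $2\eta N\le N/2$. Its capacity is at most $\lambda$ by subadditivity, so its size is in fact at most $\eta N$.
\end{proof}

\begin{lemma}\label{lem:address}
Let $\lambda=2^J$ with $J\ge1$ an integer, and let $G$ be $(\lambda,\eta)$-connected with $\eta\le1/4$. For any spanning tree there are a set $D\subset V$ and random addresses $a_n\in\{0,1\}^J$ such that the teams $\calA(a)=\{n\notin D:a_n=a\}$ satisfy the following.
\begin{enumerate}
\item[(i)] For every tree edge $e$, at most $2\cp(S_e)$ teams meet $S_e$.
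\item[(ii)] For every address $a$ and all numbers $y_n\in[-1,1]$,
\[
\E\Big(\frac\lambda N\sum_{n\in\calA(a)}y_n-\frac1N\sum_{n\in V}y_n\Big)^2\le2J^2\eta^2+\frac\lambda N .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For $1\le j\le J$, let $\calS_j$ consist of the inclusion-maximal sets among the $S_e$ with $\cp(S_e)\le2^{J-j}$. These sets are disjoint. Add singletons to obtain a partition $\calP_j$ of $V$. Then $\calP_{j+1}$ refines $\calP_j$. For every $j$ and every block of $\calP_j$, toss an independent fair coin. The $j$th bit of $a_n$ is the coin of the block of $\calP_j$ containing $n$.

Claim (i) is trivial if $2\cp(S_e)\ge2^J$. Otherwise choose $j\in\{1,\dots,J\}$ with $\cp(S_e)\le2^{J-j}<2\cp(S_e)$. The set $S_e$ lies in one block of each of $\calP_1,\dots,\calP_j$. Its addresses therefore share their first $j$ bits and take at most $2^{J-j}$ values.

To define $D$, we use a sorting argument familiar from sparse recovery \cite{CRT}. Fix $j$ and sort $\calS_j$ by decreasing size. Split it into consecutive groups of $2^j$ sets, of which the last may be incomplete. Let $Z_1,Z_2,\dots$ be the unions of the groups. The capacities within a group sum to at most $\lambda$, so $|Z_g|\le\eta N$ by Lemma \ref{lem:union}. The sets $Z_g$, if there are any, thus form a cut family of capacity at most $\lambda$. Hence
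\[
\sum_g|Z_g|^2\le\eta^2N^2 .
\]
Let $D$ be the union over $j$ of the first sets $Z_1$, so that $|D|\le J\eta N$. A member $S$ of group $g+1$ satisfies $2^j|S|\le|Z_g|$. The sum of $2^j|S|^2$ over that group is therefore at most $|Z_g||Z_{g+1}|\le|Z_g|^2$. Including the added singletons, we obtain
\begin{equation}\label{eq:blocks}
2^j\sum_{S\in\calP_j}|S\setminus D|^2\le\eta^2N^2+2^jN .
\end{equation}

Put $I_n=\lambda\one_{\{a_n=a\}}$, which has mean one. If $n$ and $n'$ share a block in exactly $i$ of the partitions, then $\operatorname{Cov}(I_n,I_{n'})=2^i-1=\sum_{j=1}^i2^{j-1}$. Since the partitions are nested, \eqref{eq:blocks} gives
\[
\Var\sum_{n\notin D}I_ny_n=\sum_{j=1}^J2^{j-1}\sum_{S\in\calP_j}\Big(\sum_{n\in S\setminus D}y_n\Big)^2\le\frac{J\eta^2N^2}2+\lambda N .
\]
The bias in (ii) is at most $|D|/N\le J\eta$, and (ii) follows.
\end{proof}

\subsection{Multilevel Measurements}
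By Assumption \ref{a:coercive}, $U$ and each $U_n$ have a global minimizer in the closed unit ball. In particular, $\|\nabla U_n\|\lesssim1$ on $[-1,1]^d$.

Let $\calG_\ell$ be the regular grid of mesh $h=2^{1-\ell}$ in $[-1,1]^d$, so that $\calG_0$ is the set of corners. The \emph{nodes of level $\ell$} are the points of $\calG_\ell\setminus\calG_{\ell-1}$, where $\calG_{-1}=\emptyset$. For a node $x$ of level $\ell\ge1$, let $v_i=h$ if $(x_i+1)/h$ is odd and $v_i=0$ otherwise. The \emph{parents} $x\pm v$ lie in $\calG_{\ell-1}$. Define
\begin{align}
z_n(x)&=U_n(x)-\tfrac12\big(U_n(x+v)+U_n(x-v)\big)=\int_0^1\varphi_n(u)\,du,\label{eq:surplus}\\
\varphi_n(u)&=-\tfrac12\big\langle\nabla U_n(x+uv)-\nabla U_n(x-uv),\,v\big\rangle.\notag
\end{align}
At level $0$, put $z_n(x)=U_n(x)-U_n(0)$ and $\varphi_n(u)=\langle\nabla U_n(ux),x\rangle$. Let $z$ and $\varphi$ denote the averages over $n$. The coefficients $z$ determine $U-U(0)$ on the grids recursively. An error of at most $\gamma$ in each coefficient gives an error of at most $(\ell+1)\gamma$ on $\calG_\ell$. At every level,
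\begin{equation}\label{eq:phi}
|\varphi_n|\lesssim h^2,\qquad \operatorname{Lip}(\varphi_n)\lesssim h^2,\qquad|\varphi_n-\varphi|\lesssim\omega(h).
\end{equation}
Two queries give an unbiased evaluation of $\varphi_n(u)$ with variance $O(\sigma^2h^2)$.

A team $\calA$ of $p$ agents \emph{measures a node with $s$ strata} by the following form of Latin hypercube sampling \cite{MBC}. Divide $[0,1]$ into $s$ equal strata, and each stratum into $p$ equal cells. Independently in each stratum, assign the cells to the agents by a uniformly random bijection. Each agent evaluates its $\varphi_n$ at an independent uniform point of each of its $s$ cells, and calls the average $\hat z_n$.

\begin{lemma}\label{lem:measure}
The estimate $\frac1p\sum_{n\in\calA}\hat z_n$ has mean $\frac1p\sum_{n\in\calA}z_n$ and variance
\[
O\left(\frac{\sigma^2h^2+\min\{h^2/s,\zeta h\}^2}{ps}+\frac{h^4}{(ps)^3}\right).
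\]
\end{lemma}
\begin{proof}
Each agent's point is uniform in each stratum, which gives the mean. Split each evaluation into noise, $\varphi$ and $\varphi_n-\varphi$. It suffices to bound the variance of each part. The noise contributes $O(\sigma^2h^2/(ps))$. The function $\varphi$ is evaluated once in each of $ps$ cells, and it varies by $O(h^2/(ps))$ on a cell. It contributes $O(h^4/(ps)^3)$.

For the last part, fix a stratum. Let $f_n$ be $\varphi_n-\varphi$ minus its mean over the stratum. By \eqref{eq:phi}, $|f_n|\le F$ there, with $F\lesssim\min\{h^2/s,\zeta h\}$. Let $f_{nc}$ be the mean of $f_n$ on cell $c$, and let $u_n$ be the point of agent $n$. Since $\sum_cf_{nc}=0$, for $p\ge2$ we have
\[
\sum_{n\ne n'}\E f_n(u_n)f_{n'}(u_{n'})=-\frac1{p(p-1)}\sum_c\sum_{n\ne n'}f_{nc}f_{n'c}\le\frac1{p(p-1)}\sum_{c,n}f_{nc}^2\le pF^2 .
\]
Thus $\Var\sum_nf_n(u_n)\le2pF^2$, which also holds for $p=1$. The strata are independent, so this part contributes $O(F^2/(ps))$.
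\end{proof}

Let $\delta=\e/\Lambda^4$, and let $\tau$ be the least power of two with $\tau\ge8^d\Phi(\delta)$. From \eqref{eq:Phi} and $Q\ge N^2$,
\begin{equation}\label{eq:tau}
M\le\tau\lesssim\Lambda^{4d}\Phi(\e).
\end{equation}
We use all levels up to and including the first with $h^2\le\delta$. There are $O(\Lambda)$ of them, each has $h>\sqrt\delta/2$, and $\ell_0$ is among them. For level $\ell$, write
\[
k=2^{d\ell}=(2/h)^d,\qquad\lambda=k/\tau,\qquad s=\max\{1,1/\lambda\}.
\]
These are all integer powers of two.

\begin{lemma}\label{lem:budget}
At every level:
\begin{enumerate}
\item[(i)] $\lambda\le N$;
\item[(ii)] if $\zeta>0$, then $G$ is $(\lambda,\delta/\omega(h))$-connected;
\item[(iii)] $\dfrac\lambda N\big(\sigma^2h^2+\min\{h^2/s,\zeta h\}^2\big)+\Big(\dfrac\lambda N\Big)^3h^4\lesssim\delta^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from $k\le4^d\delta^{-d/2}\le N\tau$. If a cut family violated (ii), then \eqref{eq:m} would give $\Phi(\delta)\ge h^{-d}/\lambda=2^{-d}\tau$, contrary to the choice of $\tau$.

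For (iii), use $\lambda/N\asymp h^{-d}/(N\tau)$, together with $h\gtrsim\sqrt\delta$ and $N\tau\ge\delta^{-d/2}(1+\sigma^2/\delta)$. These show that the first and last terms are $O(\delta^2)$. If $d\ge4$, they show the same for the middle term, which is $O(h^{4-d}/(N\tau))$.

Now let $d\in\{2,3\}$ and $h_*=2\tau^{-1/d}$. Then $s=\max\{1,(h/h_*)^d\}$, so $h^2/s\le h\min\{h,h_*\}$. Consequently
\[
h^{-d}\min\{h^2/s,\zeta h\}^2\le h^{2-d}\min\{h,h_*,\zeta\}^2\le\min\{h_*,\zeta\}^{4-d}.
\]
We need this to be $O(N\tau\delta^2)$. By the last term of $\Phi(\delta)$, either $\tau\ge\zeta^{4-d}/(N\delta^2)$ or $\tau\ge\delta^{-d/2}N^{-d/4}$. The first case is immediate. In the second, $h_*^4\lesssim N\delta^2$, and so $h_*^{4-d}=2^{-d}h_*^4\tau\lesssim N\tau\delta^2$.
\end{proof}

\subsection{The Algorithm}
Divide $[-1,1]^d$ into $M$ closed dyadic boxes $\calB_1,\dots,\calB_M$, and associate $\calB_i$ with the tree $\calT_i$ of Lemma \ref{lem:trees}. For $\ell\ge\ell_0$, the \emph{list} of $\calB_i$ at level $\ell$ consists of the level-$\ell$ nodes in $\calB_i$. For $\ell<\ell_0$, it consists of the level-$\ell$ nodes in the dyadic cube of side $h$ containing $\calB_i$. Each list has at most $2^d\max\{1,k/M\}$ nodes. Together, the lists of $\calB_i$ are closed under taking parents and contain all points of the finest grid in $\calB_i$.

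Call a level \emph{shared} if $\lambda\le1$ or $\omega(h)\ge\Lambda^2\delta$, and \emph{private} otherwise. The shared levels form an initial segment containing $\ell_0$.

Each listed coefficient will be estimated by the median of $O(\Lambda)$ independent trials. We show below that one trial has error $O(\Lambda^2\delta)$ with probability at least $3/4$. There are $\e^{-O(1)}$ listed coefficients. By Hoeffding's inequality and a union bound, all medians then have error $O(\Lambda^2\delta)$ with probability at least $1-\e$.

\paragraph{Step 1: shared levels.}
A trial at a shared level runs as follows. If $\lambda\le1$, the team of every node is $V$, and a node that occurs in several lists is measured only once. If $\lambda>1$, put $\eta=\delta/\omega(h)\le\Lambda^{-2}$ and apply Lemma \ref{lem:address} to each $\calT_i$; Lemma \ref{lem:budget}(ii) permits this. Split the list of $\calB_i$ into $\lambda$ fixed parts of at most $2^d\tau/M$ nodes, one for each address, and give part $a$ to the team $\calA(a)$.

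Each team measures its nodes with $s$ strata. Every member clips $\hat z_n$ to $[-\Lambda N,\Lambda N]$ and rounds it to a multiple of $\delta$. For each node in the list of $\calB_i$, one job sums these numbers along the paths of $\calT_i$ from the team to the root. All partial sums fit in a word. The root divides by the team size $p$, and uses the value $0$ if $p=0$.

\emph{Accuracy.} Suppose $\lambda>1$, so that $s=1$. Lemma \ref{lem:budget} gives $J\lesssim\Lambda$ and $\lambda/N\lesssim\eta^2$. The bound in Lemma \ref{lem:address}(ii) is therefore $O(\Lambda^2\eta^2)$. Apply it first to $y_n=1$. Then apply it to a suitable constant multiple of $(z_n-z)/\omega(h)$; these numbers are bounded by \eqref{eq:phi} and sum to zero. Chebyshev's inequality shows that, with probability at least $0.9$,
\[
ps\ge\frac N{2\lambda}\qquad\text{and}\qquad\Big|\frac1p\sum_{n\in\calA(a)}z_n-z\Big|\lesssim\Lambda\eta\,\omega(h)=\Lambda\delta .
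\]
If $\lambda\le1$, then $ps=N/\lambda$ and the team mean equals $z$. In either case, conditionally on such a team, Lemmas \ref{lem:measure} and \ref{lem:budget}(iii) bound the measurement variance by $O(\delta^2)$.

Since $1/s\le\lambda$, we also have $\E\hat z_n^2\lesssim1+\sigma^2h^2/s\lesssim N$. The probability that clipping affects any member is thus $O(\Lambda^{-2})$. Rounding changes the average by at most $\delta$. Hence the trial has error $O(\Lambda\delta)$ with probability at least $3/4$.

\emph{Cost.} If $\lambda\le1$, an agent measures at most $2^dk$ nodes with $\tau/k$ strata. If $\lambda>1$, it measures at most $2^d\tau/M$ nodes per box with one stratum. In both cases it makes $O(\tau)$ queries.

An edge $e\in\calT_i$ is used by at most $2^{d+1}\min\{c^i_e,N\}\tau/M$ jobs of box $i$. For $\lambda>1$, this follows from Lemma \ref{lem:address}(i) and the fact that there are $\lambda\le N$ teams. For $\lambda\le1$, the whole list has at most $2^d\tau/M$ nodes. By Lemma \ref{lem:trees}, edge $e$ is used by $O(\Lambda^3\tau b_e)$ jobs in total. The shared seed tells everyone the teams, so Lemma \ref{lem:schedule} completes the trial in $O(\Lambda^4\tau)$ rounds. All shared levels and trials take $O(\Lambda^6\tau)$ rounds.

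\paragraph{Step 2: choosing owners.}
A few agents may be the roots of many trees, so we spread the remaining work. In this step, $k$ and $\lambda$ refer to the last shared level. Then $k\ge M$, and the root of $\calT_i$ holds $O(\Lambda k/M)$ medians for $\calB_i$. Each fits in a word after rounding to a multiple of $\delta$.

Call $e\in\calT_i$ \emph{weak} if $c^i_e<\lambda|S_e|/N$. If $\lambda\le1$, no edge is weak. If $\lambda>1$, then $G$ is $(\lambda,\Lambda^{-2})$-connected. The maximal sets $S_e$ with $e$ weak are disjoint, so their capacities sum to at most $\lambda$. By Lemma \ref{lem:union}, they cover at most $N/2$ agents. Choose the \emph{owner} of $\calB_i$ uniformly among the other agents, independently for each $i$.

The path from the root to the owner uses no weak edge. It uses any other edge $e\in\calT_i$ with probability at most
\[
2|S_e|/N\le2\min\{c^i_e,N\}/\lambda,
\]
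where we used $\lambda\le N$. By Lemma \ref{lem:trees}, \eqref{eq:chernoff} and a union bound, the owners can be fixed so that each agent owns $O(\Lambda)$ boxes and each edge $e$ lies on $O(\Lambda^3Nb_e/\lambda)$ of these paths. Each root sends its medians to the owner. This puts $O(\Lambda^4\tau b_e)$ jobs on $e$, and it takes $O(\Lambda^5\tau)$ rounds.

\paragraph{Step 3: private levels.}
In a trial at a private level, the owner $n$ of a box measures each listed node alone, with $s'=\lceil N/\lambda\rceil$ strata. By Lemmas \ref{lem:measure} and \ref{lem:budget}(iii), the variance is $O(\sigma^2h^2/s'+h^4/s'^3)=O(\delta^2)$. The bias is $|z_n-z|\lesssim\omega(h)<\Lambda^2\delta$. The trial therefore has the required accuracy. Since $k>\tau\ge M$ and $\lambda\le N$, it costs $O((k/M)(N/\lambda))=O(\tau)$ queries per box. All boxes, levels and trials take $O(\Lambda^3\tau)$ rounds.

\paragraph{Step 4: output.}
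Each owner uses \eqref{eq:surplus} to estimate $U-U(0)$ at the finest grid points of its boxes. It clips the estimates to $[-\Lambda,\Lambda]$ and rounds them to multiples of $\delta$. The network finds a grid point $\hat x$ with the least estimate by one pass up a spanning tree, and announces it by one pass down. This takes $O(\Lambda N)$ rounds.

With probability at least $1-\e$, all estimates are within $O(\Lambda^3\delta)$ of $U-U(0)$. The gradient of $U$ vanishes at a global minimizer in the cube, so the nearest grid point has value at most $\min U+O(\delta)$. Therefore
\[
U(\hat x)-\min U\lesssim\Lambda^3\delta=\e/\Lambda ,
\]
and the left side is at most $\e$ for $\Lambda$ large. The total number of rounds is $O(\Lambda^6\tau)$. By \eqref{eq:tau}, this proves the upper bound in Theorem \ref{thm:main}. \qed

\section{Optimality Analysis}\label{sec:lower}
We bound $T^*$ below by each term of $\Phi$ in turn. We use the set disjointness bound \cite{KS,Razborov}: two players with shared randomness, each holding a subset of $\{1,\dots,k\}$, must exchange $\Omega(k)$ bits to decide with error at most $1/3$ whether the subsets intersect. We also need a version of the hide-and-seek bound \cite{Shamir,BGMNW} with unequal biases, and we include its short proof.

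\begin{lemma}\label{lem:hide}
Let $k\ge100$. Player $i$ holds $X_i\in\{-1,1\}^k$. Under $\P_j$, all entries are independent, $\E X_{ij}=\theta_i\in[0,1/2]$ for each $i$, and the other entries have mean zero. Using a shared seed, the players write bits on a public board in a fixed order, at most $B$ bits each. Suppose some function of the board and the seed equals $j$ with $\P_j$-probability at least $0.8$, for every $j\in\{1,\dots,k\}$. Then $B\sum_i\theta_i^2\ge k/2$.
\end{lemma}
\begin{proof}
Let $\P_0$ be the uniform law. Fix the seed and let $\Pi$ be the board. The inputs that produce a given board form a product set. Under $\P_0$, the rows are therefore independent given $\Pi$. With $\mu_{ij}=\E_0[X_{ij}\mid\Pi]$, the likelihood ratio of the board under $\P_j$ against $\P_0$ is $\prod_i(1+\theta_i\mu_{ij})$. We have $\E_0\mu_{ij}=0$, and $-\log(1+u)\le-u+u^2$ for $|u|\le1/2$. So the laws of the board satisfy
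\[
\KL(\P_0^\Pi\,\|\,\P_j^\Pi)\le\sum_i\theta_i^2\,\E_0\mu_{ij}^2 .
\]
By Pinsker's inequality and independence under $\P_0$,
\[
\tfrac12\sum_j\E_0\mu_{ij}^2\le\sum_jI(X_{ij};\Pi)\le I(X_i;\Pi)\le H\big(\Pi\mid(X_{i'})_{i'\ne i}\big)\le B .
\]
The divergences thus sum over $j$ to at most $2B\sum_i\theta_i^2$. Average the success probabilities over $j$ and the seed. Pinsker's and Jensen's inequalities give $0.8\le1/k+(B\sum_i\theta_i^2/k)^{1/2}$, and the claim follows.
\end{proof}

\paragraph{The instances.}
Let $W(x)=w(\|x\|)$, where $w=0$ on $[0,1]$ and $w''(r)=\min\{(r-1)_+,1\}$. Fix a smooth $\psi$, supported in the open unit ball, with $0\le\psi\le1=\psi(0)$. For $h\le1$, the unit ball contains $k\asymp h^{-d}$ disjoint open balls of radius $h$, with centers $y_j$. Put $\psi_j(x)=\psi((x-y_j)/h)$ and
\begin{equation}\label{eq:hard}
U_n=W-A\sum_{j=1}^kX_{nj}\psi_j,\qquad|X_{nj}|\le1 .
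\end{equation}
There is $c_0=c_0(d)\in(0,1]$ such that Assumptions \ref{a:smooth}--\ref{a:diss} hold if $A\le c_0\omega(h)$. If all rows of $X$ are equal, $A\le c_0h^2$ suffices. By \eqref{eq:m}, whenever $\rho\le1$ and $m_\e(\rho)\ge\Lambda$, we may take
\begin{equation}\label{eq:pack}
A=3\e/\rho\qquad\text{and}\qquad m_\e(\rho)\lesssim k\le Q .
\end{equation}
Fix an algorithm that succeeds in $T$ rounds.

\paragraph{The search and noise terms.}
Take $A=2\e=c_0h^2$, so that $k\gtrsim Q$. Use Gaussian noise of covariance $\sigma^2I/d$. Let $\P_j$ be the law of the seed and all observations when every $U_n=W-A\psi_j$, and let $\P_0$ be this law when every $U_n=W$. Under $\P_j$, a successful output lies in ball $j$. Hence
\[
0.9\le\frac1k+\frac1k\sum_j\|\P_j-\P_0\|_{\rm TV}.
\]
Let $q_j$ be the $\P_0$-expected number of queries in ball $j$, so that $\sum_jq_j\le NT$. Coupling the runs until the first such query gives $\|\P_j-\P_0\|_{\rm TV}\le q_j$. Thus $NT\gtrsim Q$. If $\sigma>0$, the chain rule gives $\KL(\P_0\|\P_j)\lesssim q_j(A/h)^2/\sigma^2\lesssim q_j\e/\sigma^2$. Pinsker's and Jensen's inequalities then give $NT\gtrsim Q\sigma^2/\e$. Together,
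\begin{equation}\label{eq:lb1}
T\gtrsim\frac QN\Big(1+\frac{\sigma^2}\e\Big).
\end{equation}

\paragraph{Planting a minimum across groups.}
For the remaining terms we use exact gradients, and we may assume $\zeta>0$. Let $\calS=\{S_1,\dots,S_r\}$ be a cut family, with $w_i=|S_i|/N$ and $\rho=\rho(\calS)$. In \eqref{eq:hard}, give all agents in $S_i$ the row of player $i$ from Lemma \ref{lem:hide}, and give the other agents the zero row. Then $U=W-A\sum_jY_j\psi_j$, where $Y_j=\sum_iw_iX_{ij}$. Put $\mu=\sum_iw_i\theta_i$ and suppose that
\begin{equation}\label{eq:plant}
\mu\ge\Lambda\rho,\qquad A\mu\ge3\e,\qquad k\le Q .
\end{equation}
By Hoeffding's inequality, all the $Y_{j'}$ are within $\mu/4$ of their means, except with probability $2ke^{-\Lambda^2/32}\le0.1$. On this event, under $\P_j$, we have $\min U\le-3A\mu/4$, while $U\ge-A\mu/4$ outside ball $j$. The output therefore identifies $j$ with probability at least $0.8$.

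\paragraph{The network term.}
Here each agent may know its objective in full. We show that $T\cp(\calS)\gtrsim\Lambda^{-d-4}m_\e(\rho)$ for every cut family.

We may assume $T\ge1$. Indeed, if the agents know their objectives and $T=0$, we count the stage in which they read them as one round; in the oracle model $T\ge1$ follows from \eqref{eq:lb1}. The claim is then trivial unless $m_\e(\rho)\ge\Lambda^{d+4}$, which we now assume.

Suppose first that $w_i\le\rho/(2\Lambda)$ for all $i$. Take $\theta_i=\Lambda w_i/\rho$, and take $A$ and $k$ from \eqref{eq:pack}. Then $\mu=\Lambda\rho$, so \eqref{eq:plant} holds, and $\sum_i\theta_i^2=\Lambda^2$. Player $i$ simulates the agents in $S_i$. In each round it writes on the board all messages leaving $S_i$. Agents outside the family have the known objective $W$, so every player can simulate them from the board and the seed. At the end, player $1$ writes the index of the ball containing its output, or an arbitrary index if there is none. Lemma \ref{lem:hide} gives
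\[
T\cp(\calS)+\lceil\log_2k\rceil\ge\frac k{2\Lambda^2}.
\]
Since $\log k\lesssim\Lambda$ and $k\gtrsim\Lambda^{d+4}$, it follows that $T\cp(\calS)\gtrsim m_\e(\rho)/\Lambda^2$.

Otherwise some $S\in\calS$ has $|S|/N>\rho/(2\Lambda)$. Use \eqref{eq:pack} with $|S|/N$ in place of $\rho$. By \eqref{eq:m}, $k\gtrsim\Lambda^{-d}m_\e(\rho)\ge\Lambda^4$. Give all agents in $S$ a row $X\in\{0,1\}^k$. Give $|S|$ agents outside $S$ a row $X'\in\{0,1\}^k$, and give the rest the zero row. Then
\[
U=W-3\e\sum_j(X_j+X'_j)\psi_j .
\]
If the supports of $X$ and $X'$ intersect, every $\e$-minimizer lies in a ball with $X_j=X'_j=1$. Two players can simulate $S$ and its complement and then check the reported ball. This decides disjointness with $2T\cp(S)+O(\Lambda)$ bits and error at most $0.1$. Hence $T\cp(\calS)\gtrsim k\gtrsim\Lambda^{-d}m_\e(\rho)$.

Maximizing over $\calS$ gives
\begin{equation}\label{eq:lb2}
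T\gtrsim\Lambda^{-d-4}Q\Gamma .
\end{equation}

\paragraph{The last term.}
Put $u=\min\{\chi,\sqrt N\}$. If $d\ge4$ or $u\le2\Lambda$, the last term of \eqref{eq:Phi} is $O(\Lambda Q/N)$, and \eqref{eq:lb1} covers it. Otherwise let $\calS$ consist of all singletons, so that $\rho=N^{-1/2}$. Take $\theta_i=\theta=\Lambda/u$, and use \eqref{eq:pack} with $\theta$ in place of $\rho$. This is allowed because $\chi\theta\ge1$, so that
\[
m_\e(\theta)=Q\theta^{d/2}\ge QN^{-3/4}\ge Q^{5/8}.
\]
Condition \eqref{eq:plant} holds with $\mu=\theta$.

The answer to a query by agent $n$ depends on at most one entry of its row. In each round, let the agent write that entry on the board, or a fixed bit if the query lies in no ball. By induction on the rounds, the board and the seed determine all queries, messages and outputs. Lemma \ref{lem:hide} with $B=T$ gives $TN\theta^2\gtrsim Q\theta^{d/2}$, that is,
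\begin{equation}\label{eq:lb3}
T\gtrsim\frac QN\Big(\frac u\Lambda\Big)^{2-d/2}.
\end{equation}

Inequalities \eqref{eq:lb1}, \eqref{eq:lb2} and \eqref{eq:lb3} show that $T\gtrsim\Lambda^{-d-4}\Phi(\e)$. This completes the proof of Theorem \ref{thm:main}. \qed

\end{document}
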